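# Correcting Errors in Pairwise Causal Background Knowledge: Polynomial-Time Repair and Optimal Identification of Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise causal statements obtained from experts or language models contain errors, and together they may contradict the Markov equivalence class learned from data. We study the DAG in the class that violates the fewest statements. In the worst case, finding it is fixed-parameter tractable for direct and non-ancestral statements, and W[P]-hard for ancestral statements. Our main results concern random errors. Suppose that each ancestral relation is judged once, independently, with error probability at most $p<1/2$. Then, for every CPDAG and every true DAG, an exact minimizer can be computed in polynomial time with high probability. The probability that a minimizer gives a wrong causal effect is at most $\exp\{-(1-o(1))I\Delta\}$. Here $I=-\log(2\sqrt{p(1-p)})$, and $\Delta$ is the least number of ancestral relations that must change for the effect to change. The bound does not depend on the number of variables, the degrees or the size of the class. A matching lower bound determines the minimax error exponent for every CPDAG and every effect of a bounded number of treatments. We also obtain confidence lists of causal effects whose length does not depend on the graph.

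## 1 Introduction

Causal background knowledge is what is known about the causal relations in a system apart from the data at hand. It matters because observational data determine a causal DAG only up to Markov equivalence. In practice such knowledge is unreliable. For example, suppose that the data give the chain *exercise − weight − blood pressure*, and that one expert names exercise as a cause of weight while another names blood pressure. Each statement agrees with the data, but together they create a v-structure that the data exclude. If all pairs among $n$ variables are judged with a constant error rate, about $n^2$ statements are false.

This paper asks whether such errors can be corrected efficiently, and which causal effects can be identified in spite of them.

Correct knowledge is well understood. Meek (1995) treated known edges, Perković (2020) characterized the effects they identify, and Fang and He (2020) added non-ancestral relations. Fang, Zhao, Liu and He (2022) showed that ancestral statements become local clauses once the CPDAG is given. They derived a polynomial-time consistency test and a complete identification criterion, and left inconsistent knowledge as an open direction.

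Existing methods for inconsistent statements use exponential search (Borboudakis and Tsamardinos, 2012) or heuristics (Long et al., 2023; Jahn and Janzing, 2026), or use the expert only to schedule independence tests (Hiremath et al., 2025). The closest rigorous work concerns one CPDAG, the complete graph, where the problem is noisy sorting without resampling. Braverman and Mossel (2008) found the best order in time $n^{O(\gamma^{-4})}$ at error rate $1/2-\gamma$, and showed that it displaces every element by $O(\log n)$. Mao, Weed and Rigollet (2018) obtained minimax rates for the whole order. To our knowledge, no comparable result was known for general equivalence classes.

We first classify the worst-case complexity of restoring consistency (Theorem 1). We then prove a structural theorem: the error of any equivalent DAG at a given variable can be removed by a correction that creates no new error and, up to a negligible part, has a short description (Theorem 2). It follows that the errors of a best-fitting DAG have exponential tails, uniformly over all graphs (Theorem 3). This gives a polynomial-time algorithm (Theorem 4), the exact minimax error exponent of causal effects (Theorem 5), and short confidence lists (Theorem 6).

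The next three subsections fix the setting.

### 1.1 Causal Graphical Models

Let $G^*$ be a CPDAG on $n$ vertices and $[G^*]$ its Markov equivalence class. As in Fang et al. (2022), $G^*$ is given, and there are no hidden or selection variables. We write $pa(X,F)$ and $de(X,F)$ for the parents and descendants of $X$ in a DAG $F$, with $X\in de(X,F)$. For a set $\mathbf X$, $pa(\mathbf X,F)$ denotes the tuple of parent sets of its elements.

The undirected edges of $G^*$ form chordal *chain components*. The *local parents* of a vertex are its parents in its own component. The members of $[G^*]$ are exactly the DAGs obtained by keeping the directed edges and orienting each component acyclically so that every set of local parents is a clique. A directed path that leaves a component never returns to it (Andersson, Madigan and Perlman, 1997).

### 1.2 Unreliable Pairwise Causal Background Knowledge

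A pairwise constraint is *direct* ($X\to Y$), *ancestral* ($X\dashrightarrow Y$, meaning $Y\in de(X)$), or *non-ancestral* (the negation of $X\dashrightarrow Y$). We use the following result of Fang and He (2020) and Fang et al. (2022). For $X\ne Y$ there is a *critical set* of neighbors of $X$, computable from $G^*$ in polynomial time, such that $X\dashrightarrow Y$ holds in a member of $[G^*]$ exactly when $X$ has a child in that set.

Let $\mathcal B$ be a possibly empty set of *trusted* constraints, and let $[G^*,\mathcal B]$ consist of the members satisfying them. The true DAG $G$ is an arbitrary element of $[G^*,\mathcal B]$.

The remaining knowledge is a *table* of weights $W_{XY}$, one for each ordered pair of distinct vertices. A positive weight asserts $X\dashrightarrow Y$, a negative weight denies it, and zero is an abstention. The loss $\ell(F)$ is the total absolute weight of the statements that $F$ violates. A *best-fitting DAG* is a minimizer of $\ell$ over $[G^*,\mathcal B]$. Put $\xi_{XY}=W_{XY}$ if $X\dashrightarrow Y$ holds in $G$, and $\xi_{XY}=-W_{XY}$ otherwise.

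**Definition 1 (Reliability).** Let $I,b>0$. A random table is *$(I,b)$-reliable* if $|W_{XY}|\le b$ for all pairs and, for every set $E$ of pairs,
$$\mathbb E\exp\Big(-\tfrac12\sum_{e\in E}\xi_e\Big)\le e^{-I|E|}.$$

In the *symmetric model*, each pair receives one answer, which is wrong independently with probability $p\in(0,1/2)$. Giving all answers the absolute weight $b=\log\frac{1-p}{p}$ yields $I=-\log(2\sqrt{p(1-p)})$. A best-fitting DAG then violates the fewest answers. It is a maximum likelihood estimate and does not depend on $p$.

The same $I$ works for unequal, unknown error probabilities that are at most $p$, even if an adversary inspects the table and corrects some errors. If each pair is answered independently with probability only $q$, one may take $I=-\log(1-q+2q\sqrt{p(1-p)})$.

### 1.3 Intervention Calculus

Let $f$ be the observational density, assumed known and positive. For values $\mathbf v$ that agree with $\mathbf x$,
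$$f(\mathbf v\mid do(\mathbf x))=f(\mathbf v)\Big/\prod_{X\in\mathbf X}f(x\mid pa(x,G)).$$
Hence every causal effect of $\mathbf X$ is a function $\theta(G)$ that depends only on $pa(\mathbf X,G)$. Our results apply to any such function.

Section 2 treats the worst case, Section 3 local correction, Section 4 the algorithm, and Section 5 causal inference. All proofs are in the appendix.

## 2 Repairing Inconsistent Constraints in the Worst Case

The *repair number* of a set of pairwise constraints is the least number of them whose deletion makes the rest consistent with $G^*$. Fang et al. (2022) decide in polynomial time whether it is zero, for all three types of constraints. For positive values the types behave differently.

**Theorem 1.**

(i) For direct and non-ancestral constraints on any CPDAG, whether the repair number is at most $k$ can be decided in time $4^kk!$ times a polynomial in the input size.

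(ii) There is a polynomial-time reduction, preserving the optimum, from the minimum-weight satisfying assignment problem for monotone circuits to the repair number of ancestral constraints. In particular, the problem in (i) is W[P]-hard for ancestral constraints.

Having a judgment for every pair does not remove NP-hardness. On the complete graph, the problem then contains the feedback arc set problem for tournaments (Alon, 2006).

## 3 Local Correction of Errors

### 3.1 Ancestral Distance and Betweenness

**Definition 2 (Ancestral Distance).** For $F,H\in[G^*]$, let $D(F,H)$ be the set of ordered pairs $(X,Y)$ such that $X\dashrightarrow Y$ holds in exactly one of $F$ and $H$. Put $d(F,H)=|D(F,H)|$.

**Definition 3 (Betweenness).** A DAG $F\in[G^*]$ lies *between* $G$ and $H$ if $D(F,G)\subseteq D(G,H)$.

Equivalently, $F$ agrees with $G$ and $H$ on every pair on which they agree. So $F$ keeps their common edge orientations and satisfies every pairwise constraint that they both satisfy. If $G$ is the true DAG, then
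$$\ell(H)-\ell(F)=\sum_{e\in D(H,F)}\xi_e. \tag{1}$$

To show that a wrong DAG $H$ is not best-fitting, it is not enough to compare it with $G$. A best-fitting DAG typically fits the noise better than $G$ in many small places, and these gains can hide one large error. In sorting, one instead moves a single misplaced element. Ancestral relations can defeat this move.

**Example 1.** Let $Z,A,B$ form an undirected clique. Let each of $Y_1,\dots,Y_q$ have as parents $Z$, $B$ and one further vertex that is not adjacent to the clique. Let $G$ and $H$ order the clique as $(Z,A,B)$ and $(B,A,Z)$. Then $A\dashrightarrow Y_i$ holds in both, and $d(G,H)=6$. Moving $Z$ to its true place in $H$ gives $(Z,B,A)$, whose distance from $G$ is $q+2$.

The next theorem shows that a suitable correction nevertheless always exists.

**Theorem 2 (Localization).** For every $\varepsilon\in(0,1/2)$ and $k\ge1$ there is a $d_0$ with the following property. Let $G^*$ be any CPDAG, $G\in[G^*]$ and $1\le|\mathbf X|\le k$. There are families $\mathcal F_d$, for $d\ge d_0$, each consisting of at most $e^{\varepsilon d}$ sets of at least $(1-\varepsilon)d$ pairs, such that for every $H\in[G^*]$ there are DAGs $F,\tilde F$ between $G$ and $H$ satisfying:

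(i) $pa(\mathbf X,F)=pa(\mathbf X,G)$ and $pa(\mathbf X,\tilde F)=pa(\mathbf X,H)$;

(ii) $d:=d(H,F)\ge(1-\varepsilon)\,d(G,\tilde F)$;

(iii) if $d\ge d_0$, then $D(H,F)$ contains a member of $\mathcal F_d$.

### 3.2 Accuracy of Best-Fitting DAGs

The families in Theorem 2 do not depend on $H$, and the bound on their size does not depend on the graph. A union bound over them gives our main probabilistic result.

**Theorem 3.** For all $I,b>0$, $\varepsilon\in(0,1)$ and $k\ge 1$ there is a constant $K$ with the following property. Let $G^*$, $\mathcal B$ and $G\in[G^*,\mathcal B]$ be arbitrary, let the table be $(I,b)$-reliable, and let $|\mathbf X|\le k$ and $t>0$. With probability at least $1-Ke^{-(1-\varepsilon)It}$, for every best-fitting $H$ there are $G',H'\in[G^*,\mathcal B]$ such that
$$pa(\mathbf X,G')=pa(\mathbf X,H),\qquad d(G,G')<t,$$
$$pa(\mathbf X,H')=pa(\mathbf X,G),\qquad d(H,H')<t.$$

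**Corollary 1.** Fix $I,b,\varepsilon$, and let $H$ be best-fitting for an $(I,b)$-reliable table.

(i) $\mathbb E\,d(G,H)=O(n)$.

(ii) If every other member of $[G^*,\mathcal B]$ has distance at least $(1+\varepsilon)I^{-1}\log n$ from $G$, then $H=G$ with probability $1-o(1)$ as $n\to\infty$.

Thus enforcing consistency with the CPDAG reduces quadratically many errors to a bounded expected number per variable.

## 4 A Polynomial-Time Algorithm

By the critical-set result, the loss is a sum over vertices of costs that depend only on their local parents. Trusted constraints can be included as infinite costs. Such sums can be minimized by a variant of the root-picking recursion of He, Jia and Yu (2015).

**Proposition 1.** Given a list $\mathcal L$ of vertex sets, one can minimize $\ell$ over the members of $[G^*,\mathcal B]$ whose local parent sets all belong to $\mathcal L$, in time polynomial in $|\mathcal L|$ and the input size.

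It remains to find a short list. For an order $\sigma$ of a clique, let $\mathrm{Near}_t(\sigma)$ consist of the sets obtained as follows. Take a prefix of $\sigma$, of any length $s$, and change the membership of at most $4\sqrt t$ vertices with positions in $(s-2t,s+2t]$.

We build the orders by successive insertion, as Braverman and Mossel (2008) do. The use of subexponentially many cuts is related to Fomin and Pilipczuk (2013).

**Algorithm 1.** *Input:* $G^*$, $\mathcal B$, the table, and an integer $t\ge1$.

1. Set $\mathcal L=\varnothing$.
2. For each maximal clique $Q=\{q_1,\dots,q_m\}$ of each chain component, numbered independently of the table:
   - Set $\sigma=(q_1)$.
   - For $i=2,\dots,m$, apply Proposition 1 to the complete graph on $Q_i=\{q_1,\dots,q_i\}$. Use the table restricted to $Q_i$, no trusted constraints, and the list $\{S,\,S\cup\{q_i\}:S\in\mathrm{Near}_t(\sigma)\}$. Replace $\sigma$ by the resulting order.
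   - Add $\mathrm{Near}_t(\sigma)$ to $\mathcal L$.
3. Apply Proposition 1 to $G^*$, $\mathcal B$ and $\mathcal L$. Return the minimizer, or FAIL if there is none.

**Theorem 4.** Algorithm 1 runs in time $(4t+1)^{O(\sqrt t)}$ times a polynomial in the input size. For an $(I,b)$-reliable table it returns a best-fitting DAG with probability at least $1-Kn^3e^{-It/2}$, where $K$ depends only on $I$ and $b$.

In particular, with $t=\lceil(\log n)^{3/2}\rceil$ it runs in polynomial time and fails with probability $n^{-\omega(1)}$. Neither the algorithm nor its running-time bound then depends on the error rate.

## 5 Causal Inference with Unreliable Background Knowledge

### 5.1 Identifiability

**Definition 4 (Margin).** The *margin* of an effect $\theta$ at $G$ is
$$\Delta(G)=\min\{d(G,G'):G'\in[G^*,\mathcal B],\ \theta(G')\ne\theta(G)\},$$
with $\min\varnothing=\infty$. Let $\Delta^*$ be the minimum of $\Delta(G)$ over $[G^*,\mathcal B]$.

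The margin is infinite exactly when the trusted constraints already determine the effect, which is the situation studied by Fang et al. (2022). The next theorem covers all other cases.

**Theorem 5.** Let $\theta$ be an effect of at most $k$ treatments.

(i) For an $(I,b)$-reliable table, the probability that some best-fitting $H$ has $\theta(H)\ne\theta(G)$ is at most $Ke^{-(1-\varepsilon)I\Delta(G)}$, with $K$ as in Theorem 3.

(ii) In the symmetric model, if $\Delta^*<\infty$, every estimator $\hat\theta$ satisfies
$$\max_{G\in[G^*,\mathcal B]}\mathbb P_G\{\hat\theta\ne\theta(G)\}\ \ge\ \frac{\sqrt p}{2(\Delta^*+1)}\,e^{-I\Delta^*}.$$

Consequently, for fixed $p$ and $k$, the minimax error probability is $\exp\{-(1+o(1))I\Delta^*\}$ as $\Delta^*\to\infty$, uniformly over CPDAGs, trusted constraints and effects. Along any sequence of problems, it tends to zero if and only if $\Delta^*\to\infty$.

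At this exponential scale, choosing among all equivalent DAGs is no harder than distinguishing the closest two that disagree on the effect. Algorithm 1 attains the bound in (i), up to its additional failure probability in Theorem 4.

**Example 2.** Let $G^*$ be an undirected star. A member is determined by its root, or equivalently by the parent set of the center. Distinct members have distance at least $n$, so noisy ancestral answers identify the root with error probability $e^{-\Omega(n)}$.

Suppose instead that the expert answers every *direct* question "is $X\to Y$ an edge?" with error probability $p$. Two members rooted at leaves differ on only four questions, so their likelihood ratio is at most $((1-p)/p)^4$. Every method therefore finds some root with probability only $O(1/n)$. This is an extreme form of the advantage of ancestral knowledge seen in the simulations of Fang et al. (2022).

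### 5.2 Estimating Possible Causal Effects

When the margin is small, one can report several possible effects, as IDA does (Maathuis, Kalisch and Bühlmann, 2009). The IDA list can have exponential length. A reliable table makes the length independent of the graph.

**Theorem 6.** For all $I,b,\varepsilon,k$ there is a $K$ such that the following holds for $(I,b)$-reliable tables, $|\mathbf X|\le k$ and $\delta\in(0,1)$. From any best-fitting DAG one can compute, in time $K\delta^{-\varepsilon}\,\mathrm{poly}(n)$, a list of at most $K\delta^{-\varepsilon}$ tuples of parent sets that contains $pa(\mathbf X,G)$ with probability at least $1-\delta$.

The list gives simultaneous confidence sets for the effects of $\mathbf X$ on all responses.

## 6 Discussion

A Markov equivalence class acts as an error-correcting code for ancestral statements. Decoding is hard in the worst case. Under random errors at any fixed rate below one half, it takes polynomial time, and its accuracy for a causal effect is governed by one graphical quantity, the margin.

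The results have limits. The constant $K$ comes from a pigeonhole argument over scales and is very large, so useful finite-sample constants remain to be found. We also keep $I$ fixed, which excludes tables in which only a vanishing fraction of pairs is judged. Finally, we assume a correct CPDAG and no hidden variables. With hidden variables, even drawing all conclusions from correct edge marks is NP-hard (Wang and Zhou, 2026).

## Appendix A. Proofs

Vertices are now written in lower case.

### A.1 Preliminaries

For $F\in[G^*]$, write $u\le_F w$ if $u$ and $w$ lie in the same chain component and $w\in de(u,F)$.

**Lemma 1.**

(i) The set $\{u:u\le_F w\}$ is totally ordered. If $w^-$ is its largest element other than $w$, then $w^-\to w$, and every other local parent of $w$ is a parent of $w^-$.

(ii) If $a<_F b\le_F c$ and $a\to c$, then $a\to b$.

*Proof.* The local parents of $w$ form a clique, so the last of them is a child of all the others. Part (i) follows by induction along a topological order. For (ii), walk from $c$ to $b$ by the map $w\mapsto w^-$. By (i), $a$ is a parent of every vertex on the walk. ∎

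Thus $\le_F$ is the order of a rooted forest, and incomparable vertices have no common successor.

The next lemma is the argument behind the critical-set result.

**Lemma 2.** Let $y\in de(u,F)$ with $y\neq u$. There is an edge $u\to z$ of $F$, with $y\in de(z,F)$, such that $y\in de(u,F')$ for every $F'\in[G^*]$ containing $u\to z$.

*Proof.* Take the first edge of a shortest directed path from $u$ to $y$. The path is unshielded, so it has no collider in any equivalent DAG. If its first edge points forward, all its edges do. ∎

In particular, if $y\in de(u,F)\setminus de(u,F')$, this edge is reversed in $F'$. So $pa(u,F')\subseteq pa(u,F)$ implies $de(u,F)\subseteq de(u,F')$. The parent set and the descendant set of a vertex therefore determine each other.

### A.2 Proof of Proposition 1

Treat each chain component $C$ separately. For a connected $U\subseteq C$, let $\partial U$ be its set of neighbors in $C\setminus U$. Let $c(u,S)$ be the cost of $u$ when its local parent set is $S$. Define
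$$\mathrm{OPT}(U)=\min_{u\in U:\ \partial U\subseteq adj(u)}\Big\{c(u,\partial U)+\sum_{U'}\mathrm{OPT}(U')\Big\},\tag{2}$$
where $U'$ ranges over the connected components of $U\setminus\{u\}$.

Start from $U=C$. Any sequence of choices gives an acyclic orientation in which $u$ has local parents $\partial U$. These sets are cliques by induction, since $\partial U'\subseteq\partial U\cup\{u\}$.

Conversely, let $F\in[G^*]$, and suppose that all edges between $\partial U$ and $U$ point into $U$. By connectivity and Lemma 1(i), $U$ has a least element $u$. Each $a\in\partial U$ has a child in $U$, so $a<_Fu$, and $a\to u$ by Lemma 1(ii). The supposition then holds for each $U'$. Hence (2) generates exactly the valid orientations.

Set $\mathrm{OPT}(U)=\infty$ unless $\partial U\in\mathcal L$. Since $U$ is a connected component of $C\setminus\partial U$, at most $n|\mathcal L|$ states remain. ∎

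### A.3 Proof of Theorem 1

(i) Set aside the constraints that hold in all members or in none, counting the latter as violated. By the critical-set result, every remaining constraint has the form $A\subseteq pa(u)$, where $A$ is a set of undirected neighbors of $u$.

We group the steps of (2) into cliques, in the spirit of Wienöbst, Bannach and Liśkiewicz (2021). Every valid orientation of a state $U$ has a topological order beginning with $Q\setminus\partial U$, for some maximal clique $Q$ of $C$ with $\partial U\subsetneq Q\subseteq U\cup\partial U$. To see this, start with $Q=\partial U\cup\{u\}$, where $u$ is the least element of $U$. If a further vertex is adjacent to all of $Q$, its component in $U\setminus Q$ has boundary $Q$. The least element of that component can then be appended to $Q$.

For fixed $U$ and $Q$, every order of $Q\setminus\partial U$ is valid, and the remaining subproblems do not depend on that order. They are components of $C\setminus Q$. A chordal graph has at most $n$ maximal cliques, so there are $O(n^2)$ states.

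It remains to order $Q\setminus\partial U$. Consider the constraints $(A,u)$ with $u$ in this set. Those with $A\not\subseteq Q$ are violated by every order. Form a digraph on the others, with an arc from $(A,u)$ to $(A',u')$ when $u\in A'$. A subset of them can be satisfied exactly when it induces an acyclic subgraph. This is the directed feedback vertex set problem, which Chen et al. (2008) solve in time $4^kk!$ times a polynomial. Cap all values at $k+1$.

(ii) Take a monotone circuit of fan-in two with $q$ inputs and output gate $o$. Make its nodes an undirected clique, and add a vertex $w$ not adjacent to them.

A *requirement* $(u;A)$ says that $u$ precedes some element of $A$. Represent it by a new vertex $y$ with parents $A\cup\{w\}$ and the constraint $u\dashrightarrow y$. Every edge into $y$ lies in a v-structure, so the equivalence class corresponds exactly to the orders of the clique.

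For an OR gate $g$ with inputs $a,a'$, impose $(g;\{a,a'\})$. For an AND gate, impose $(g;\{a\})$ and $(g;\{a'\})$. Repeat each gate requirement $q+1$ times, with separate vertices $y$. For each input $x$, impose $(x;\{o\})$ once.

Given a satisfying assignment, list the true inputs, the true gates, the false inputs and the false gates, with gates in evaluation order. The reverse of this list violates only the requirements of the true inputs. In particular the optimum is at most $q$, so an optimal order violates no gate requirement.

Given such an order, set to true the inputs that come after $o$. These are the inputs whose requirements are violated. By backward induction along the order, every node from $o$ onward is true. So the two optima are equal. Weighted monotone circuit satisfiability is W[P]-complete (see Flum and Grohe, 2006). ∎

Encodings of this kind are familiar from AND/OR scheduling (Goldwasser and Motwani, 1999).

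### A.4 Proof of Theorem 2

Given $G$ and $H$, call two vertices *opposed* if they can be named $u,w$ so that $u\le_Gw$ and $w\le_Hu$. A *step* is a move between opposed vertices. A *cover* of a set of edges is a vertex set meeting all of them.

We first correct a single vertex.

**Lemma 3.** For every $\eta\in(0,1)$ there is a $K_\eta$ with the following property. For all $G,H\in[G^*]$ and every vertex $v$, there is an $F$ between $G$ and $H$ with $pa(v,F)=pa(v,G)$, such that the edges on which $F$ and $H$ differ have a cover of size at most $\eta\, d(F,H)+K_\eta$. The endpoints of these edges are within three steps of $v$.

*Proof.* **Step 1: the choice of $F$.** The vertex $v$ and its local parents in $G$ form a clique. Let $w$ be the last element of this clique in $H$, and put
$$T=\{u:u\le_Hw\},\qquad P=\{u\in T:v\le_Gu\}.$$
Call $F$ *admissible* if it lies between $G$ and $H$, has $pa(v,F)=pa(v,G)$, and differs from $H$ only on edges inside $T$ that meet $P$.

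An admissible DAG exists. Order the component of $v$ by listing $T\setminus P$ as in $H$, then $P$ as in $G$, then the rest as in $H$. Keep the other components as in $H$, and call the result $F_0$. Every edge has its orientation from $G$ or from $H$. The local parents of $u$ form a subset of those in $G$ if $u\in P$, with equality for $u=v$. They form a subset of those in $H$ otherwise. So they are cliques, and $F_0\in[G^*]$. By Lemma 2,
$$de(u,G)\cap de(u,H)\subseteq de(u,F_0)\subseteq de(u,G)\cup de(u,H)$$
for every $u$. Hence $F_0$ is admissible.

Choose an admissible $F$ that differs from $H$ on the fewest edges, and put $d=d(F,H)$. The vertices $v$ and $w$ are opposed, $w$ is opposed to every vertex of $P$, and the ends of a changed edge are opposed. This proves the last assertion of the lemma.

The set $T$ is totally ordered by $\le_H$ and closed under $\le_F$-predecessors. Since $de(v,F)=de(v,G)$, we also have $P=\{u\in T:v\le_Fu\}$.

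**Step 2: most of $P$ lies on one chain.** Choose a vertex of $P$ with the most $\le_F$-predecessors. List these predecessors, including the vertex itself, as $c_1<_F\dots<_Fc_t$, and let $v=c_s$.

Let $q$ be the number of vertices of $P$ off this chain. In a topological order of $P$ in $F$, the $i$th vertex is incomparable with at least $i-1-(t-s)$ earlier ones. This gives at least $q(q+1)/2$ incomparable pairs. All are comparable in $H$, so $q\le\sqrt{2d}$.

Call an index $j$ with $s\le j<t$ *irregular* if one of the following holds, and *regular* otherwise:

- (a) some $z\in P$ satisfies $c_j<_Fz$ but not $c_{j+1}\le_Fz$;
- (b) some local parent $p_j$ of $c_j$ in $F$ is not adjacent to $c_{j+1}$.

The witnesses for (a) are distinct vertices off the chain, so at most $q$ indices satisfy (a).

Suppose that (b) holds, and write $p=p_j$. By Lemma 1(ii), $p$ is adjacent to no $c_i$ with $i>j$. In particular the vertices $p_j$ are distinct. We claim that $c_i\notin de(p,H)$ for all $i>j$.

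Suppose otherwise, and take a directed path from $c_i$ to $w$ in $H$. Its vertices are proper descendants of $p$ in $H$, and by Lemma 1(ii) none is adjacent to $p$. All of them are also descendants of $p$ in $F$, by induction along the path. Indeed, this holds for $c_i$. If it holds for $u$ and fails for the next vertex $u'$, then $u'\to u$ in $F$ and $u'<_Fp\le_Fu$. Lemma 1(ii) would make $u'$ adjacent to $p$.

Thus $p<_Fw\le_Fv\le_Fc_j$. Since $p\to c_j$, Lemma 1(ii) makes $p$ adjacent to $w$, a contradiction.

So all pairs $(p_j,c_i)$ with $i>j$ belong to $D(F,H)$. If $q'$ indices satisfy (b), there are at least $q'(q'+1)/2$ such pairs. Altogether at most $2\sqrt{2d}$ indices are irregular.

**Step 3: a consequence of minimality.** Call $j>s$ a *descent* if $j$ and $j+1$ are regular and $c_{j+1}\to c_j$ in $H$. We claim that each descent has vertices $y_j$ and $z_j$ with
$$z_j\in\{c_1,\dots,c_{j-1}\},\qquad c_j\to z_j\text{ in }H,\qquad y_j\in de(z_j,H),$$
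$$y_j\in de(c_{j+1},F)\setminus de(c_{j+2},F).\tag{3}$$

Write $a=c_j$ and $a'=c_{j+1}$. By regularity and Lemma 1(i), the edge $a\to a'$ is covered in the sense of Chickering (1995): its ends have the same other parents. Reversing it gives some $F'\in[G^*]$. By minimality, $F'$ is not between $G$ and $H$. So $F'$ differs from $F$ on a pair on which $F$ and $H$ agree. By Lemma 2 there are two possibilities.

First, $a'$ may gain a descendant $y\notin de(a',F)\cup de(a',H)$. The new path starts with $a'\to a$, so $y\in de(a,F)$. Also $y\notin de(a,H)$, because $a'\to a$ in $H$. Lemma 2 gives a vertex $z$ with $a\to z$ in $F$, $z\to a$ in $H$, and $y\in de(z,F)$. Then $z\in P$ and $z\notin de(a',F)$, contradicting regularity.

Hence $a$ loses a descendant $y\in de(a,F)\cap de(a,H)$. Every directed path from $a$ to $y$ in $F$ starts with $a\to a'$. Since $j+1$ is regular, $a\to c_{j+2}$ is an edge. So $y\in de(a',F)\setminus de(c_{j+2},F)$.

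Lemma 2, applied to $H$ and $F'$, gives a vertex $z$ with $a\to z$ in $H$, $z\to a$ in $F'$, and $y\in de(z,H)$. As $z\ne a'$, it is a local parent of $a$ in $F$. This proves (3).

By (3), the $y_j$ are distinct. Suppose that $m_z$ descents have $z_j=z$. For two of them with $j'\ge j+2$, the pair $(c_{j'},y_j)$ is ancestral in $H$ and not in $F$. Therefore
$$\sum_z\big(\max\{m_z-2,0\}\big)^2\le2d.\tag{4}$$

**Step 4: the cover.** Put $g(u)=|de(u,F)\,\triangle\, de(u,H)|$, so that $\sum_ug(u)=d$. Let $\lambda_0=\lceil1/\eta\rceil$ and $\lambda_{i+1}=\lambda_i^4$. Among the first $\lambda_0$ terms there is a $\lambda$ with
$$\sum_{u:\ \lambda<g(u)\le\lambda^4}g(u)\le\eta d.$$
Call $u$ *medium* if $\lambda<g(u)\le\lambda^4$, and *heavy* if $g(u)>\lambda^4$. There are at most $d/\lambda^4$ heavy vertices. By (4) and the Cauchy–Schwarz inequality, at most $2d/\lambda^4+\sqrt2\,d/\lambda^2$ descents have a heavy $z_j$.

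Call $j$ *bad* if $j\in\{s,t\}$, or $j$ is irregular, or $c_j$ is heavy, or $j$ is a descent with $z_j$ heavy. There are $O(1+\sqrt d+d/\lambda^2)$ bad indices. Let $Z$ consist of:

- the heavy vertices and the vertices of $P$ off the chain;
- each $c_i$ with $i$ within distance $\lambda+1$ of a bad index;
- each $c_i$ for which some medium $c_j$ has $j<i$ and $c_i<_Hc_j$.

A medium $c_j$ accounts for at most $g(c_j)$ vertices of the last kind. Since $\lambda\ge1/\eta$ and $\lambda$ is bounded in terms of $\eta$,
$$|Z|=O\big(\eta d+\lambda+\lambda\sqrt d+d/\lambda\big)=O(\eta d)+O_\eta(1).$$

Suppose that a changed edge misses $Z$. Its head in $F$ lies in $P$, so it is some $c_i$ with $i>s$. Its tail is an earlier, non-heavy vertex of the chain that comes after $c_i$ in $H$.

Let $c_j$ be the last vertex in $H$ among the non-heavy vertices of $\{c_1,\dots,c_{i-1}\}$. Then $c_i<_Hc_j$, so $c_j$ is not medium and $g(c_j)\le\lambda$. Every non-heavy $c_l$ with $j<l\le i$ lies in $de(c_j,F)\setminus de(c_j,H)$. No index within $\lambda+1$ of $i$ is bad, so $j\ge i-\lambda$.

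It follows that $j>s$, that $j$ and $j+1$ are regular, and that $c_{j+1}<_Hc_j$. So $j$ is a descent. By (3) and the choice of $c_j$, the vertex $z_j$ is heavy. Thus $j$ is bad, a contradiction.

Hence $Z$ is a cover. Rescaling $\eta$ finishes the proof. ∎

Next we show that a few parent sets describe almost all of a correction. Say that a vertex set $R$ *certifies* $(u,y)\in D(F,H)$ if each of the tuples $pa(R,F)$ and $pa(R,H)$ determines, within $[G^*]$, whether $u\dashrightarrow y$ holds. The set of certified pairs depends only on $R$ and these two tuples.

**Lemma 4.** For every $\eta\in(0,1)$ there is a $K'_\eta\ge 1$ with the following property. For all $G,H\in[G^*]$ and every vertex set $R_0$, there is an $F$ between $G$ and $H$ with $pa(R_0,F)=pa(R_0,G)$ such that, with $d=d(F,H)$:

(i) the set $U$ of vertices whose parents differ in $F$ and $H$ lies within three steps of $R_0$;

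(ii) some $R\subseteq U$ with $|R|\le\eta d+K'_\eta|R_0|$ certifies at least $(1-\eta)d$ pairs.

*Proof.* Put $L=\lceil4/\eta\rceil$ and $\eta'=\eta/(4L^2+2)$. Apply Lemma 3 with $\eta'$ to the vertices of $R_0$ in turn, each time moving from the current DAG toward $G$.

The sets $D(\cdot,G)$ decrease. So corrected vertices stay corrected, the distances of the successive moves add up, and vertices opposed at any stage are opposed for $G$ and $H$. This gives (i), and a cover $Z\subseteq U$ of the changed edges with $|Z|\le\eta'd+K_{\eta'}|R_0|$. Also $|U|\le d$.

For $z\in Z$, the set $Q_z=pa(z,F)\setminus pa(z,H)$ is a clique in $U$. Define the *depth* of $u\in U$ as the number of its $\le_H$-predecessors in $U$. Let $R$ consist of:

- the set $Z$;
- the last $L^2$ vertices in $H$ of each $Q_z$, or all of $Q_z$ if it has fewer;
- the vertices of $U$ whose depth lies in a least populated residue class modulo $L$;
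- the corresponding vertices with $F$ and $H$ exchanged.

Then $|R|\le(2L^2+1)|Z|+2d/L$, which gives the required size.

Pairs $(u,y)$ with $u\in R$ are certified. Let $u\notin R$ and, by symmetry, let $y\in de(u,F)\setminus de(u,H)$. Lemma 2 gives $z\in Z$ with $u\in Q_z$ and $y\in de(z,F)$. So $pa(z,F)$ determines that $u\dashrightarrow y$ holds.

Let $j(u)$ count the vertices $u'\in U$ with $u'\le_Hu$ and $y\notin de(u',H)$. Their depths are consecutive. If $j(u)\ge L$, one such $u'$ belongs to $R$. Then $pa(u',H)$ determines that $u$ is a descendant of $u'$ and that $y$ is not, so the pair is certified.

Fix $y$, and let $n_y$ be the number of vertices that are ancestors of $y$ in $F$ but not in $H$. Each $u\notin R$ as above has $L^2$ successors in $H$ within $Q_z$, all counted by $n_y$. Vertices with the same value of $j(u)$ are incomparable in $\le_H$, so they have no common successor. Thus each value of $j(u)$ occurs at most $n_y/L^2$ times, and at most $n_y/L$ of these pairs are uncertified. Summing over $y$ and both directions leaves at most $d/L$ uncertified pairs. ∎

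To count descriptions, fix $G$ and $\mathbf X$. Put $x(u)=|de(u,G)|$. In the forest of $\le_G$, give the edge from $u^-$ to $u$ the length $x(u^-)-x(u)$. Let $\rho$ be the resulting distance, which is infinite between components. Define
$$\phi(u)=\min_{X\in\mathbf X}\rho(X,u),\qquad N(r)=\{u:\phi(u)\le r\}.$$
For $H\in[G^*]$, put $h(u)=|de(u,H)|$ and $e_H(u)=|de(u,G)\,\triangle\,de(u,H)|$. Then $|h(u)-x(u)|\le e_H(u)$, and every edge of $H$ points from the larger value of $h$ to the smaller.

**Lemma 5.** We have $|N(r)|\le k(2r+1)$. Opposed vertices satisfy $\rho(u,w)\le e_H(u)+e_H(w)$.

*Proof.* Consider the ball of radius $r$ about one vertex $X$. It has a least element $a$ in $\le_G$. Let $u$ be its last vertex in a topological order of $G$. All its other vertices lie in $de(a,G)\setminus de(u,G)$, a set of size $x(a)-x(u)\le2r$. This proves the first claim.

If $u\le_Gw$ and $w\le_Hu$, then $h(u)\le h(w)$. Hence
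$$\rho(u,w)=x(u)-x(w)\le x(u)-h(u)+h(w)-x(w)\le e_H(u)+e_H(w).\qquad∎$$

Call $(R,pa(R,H))$ a *$(C,\eta,d)$-pattern* if $|R|\le\eta d$ and there is an integer $1\le r\le Cd$ such that:

- $R\subseteq N(r)$ and $\sum_{u\in N(r)}e_H(u)\le Cd$;
- every edge meeting $R$ on which $H$ and $G$ differ lies inside $N(r)$.

**Lemma 6.** For all $C\ge1$, $k$ and $\varepsilon>0$ there is an $\eta\in(0,1)$ such that, for all $d$ large in terms of these constants, there are at most $e^{\varepsilon d}$ $(C,\eta,d)$-patterns. A list of at most $e^{\varepsilon d}$ candidates containing them all can be generated in time $e^{\varepsilon d}\mathrm{poly}(n)$.

*Proof.* Put $l=\lceil\eta^{-1/2}\rceil$. Let $Y\subseteq N(r)$ consist of $R$, the vertices of $N(r)$ with $e_H>l$, and each $w$ that is joined to some $u\in R$ by a reversed edge with $|h(w)-h(u)|\le2l$.

The reversed neighbors of $u$ lie in two cliques: its local parents in $G$ and its local parents in $H$. The function $h$ is injective on each, and lies on one side of $h(u)$ on the reversed neighbors in each. So $u$ contributes at most $4l$ vertices of the last kind. Hence $|Y|\le\beta d$, where $\beta=(4l+1)\eta+C/l$ tends to zero with $\eta$.

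The data $r$, $R$, $Y$ and $h|_Y$ determine the orientation in $H$ of every undirected edge $u-w$ of $G^*$ with $u\in R$:

- If $w\in Y$, compare $h(u)$ with $h(w)$.
- If $w\notin N(r)$, the edge is oriented as in $G$.
- Otherwise $|h(w)-x(w)|\le l$. If $|x(w)-h(u)|>l$, compare $h(u)$ with $x(w)$. If not, then $|h(w)-h(u)|\le2l$, and the edge is oriented as in $G$ because $w\notin Y$.

Now $Y$ is a subset of size at most $\beta d$ of a set of size at most $3kCd$, and $R\subseteq Y$. The integer vector $(h-x)|_Y$ has absolute sum at most $Cd$. So the number of possible data is
$$\exp\{O(\beta d\log(kC/\beta)+\log(Cd))\}.$$
Choose $\eta$ small enough. The list is obtained by enumerating and decoding the data. ∎

*Proof of Theorem 2.* Choose constants in the following order.

1. Let $\eta_1$ be given by Lemma 6 for $(16,k,\varepsilon/3)$, and put $M=17k/\eta_1$.
2. Let $\eta_2$ be given by Lemma 6 for $(512M,k,\varepsilon/3)$.
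3. Put $\eta_3=\min\{\varepsilon,\eta_2/2\}$ and $\eta_4=\min\{\varepsilon,\eta_2/(8K'_{\eta_3})\}$.

Consider two $(16,\eta_1,d)$-patterns, or two $(512M,\eta_2,d)$-patterns, on the same set $R$. They determine a set of certified pairs. Let $\mathcal F_d$ consist of those sets that have at least $(1-\varepsilon)d$ elements. For large $d$, we have $|\mathcal F_d|\le2e^{2\varepsilon d/3}\le e^{\varepsilon d}$.

Now fix $H$. Let $m$ be the maximum of $e_H(u)$ over the vertices with $\phi(u)\le4e_H(u)$, attained at $v^*$. The vertices of $\mathbf X$ qualify. If $m=0$, take $F=H$ and $\tilde F=G$. So assume $m\ge1$.

Every vertex satisfies $e_H(u)\le\max\{m,\phi(u)/4\}$. Let $r\ge4m$, let $u\in N(r)$, and let $w$ be opposed to $u$. Lemma 5 gives $\phi(w)\le5r/4+\max\{m,\phi(w)/4\}$. Therefore
$$\text{for }r\ge4m,\text{ one step from }N(r)\text{ stays in }N(2r).\tag{5}$$

Apply Lemma 4 with $\eta_4$ to $\mathbf X$, with $G$ and $H$ exchanged. This gives $\tilde F$ with $pa(\mathbf X,\tilde F)=pa(\mathbf X,H)$, and a certifying set $\tilde R$. Put $\tilde d=d(G,\tilde F)$. By (5), the vertices whose parents differ in $G$ and $\tilde F$ lie in $N(32m)$. In particular $\tilde R\subseteq N(32m)$.

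Put $\mu(r)=\sum_{u\in N(r)}e_H(u)$. By betweenness, $\tilde d\le\mu(32m)$.

**Case 1: $\mu(r)\ge Mr$ for some integer $r\ge32m$.** Choose the integer $r\ge32m$ that maximizes $\mu(r)/r$. Obtain $F$ from Lemma 4 with $R_0=N(r)$. Then
$$d=d(H,F)\ge\mu(r)\ge\max\{\tilde d,Mr\}.$$
By (5), the set $R=N(8r)$ contains all changed vertices, so it certifies all of $D(H,F)$. Moreover,
$$|R|\le17kr\le\eta_1d,\qquad 16r\le16d,\qquad \mu(16r)\le16\mu(r)\le16d.$$
Together with (5), this shows that $(R,pa(R,H))$ is a $(16,\eta_1,d)$-pattern with radius $16r$. So is $(R,pa(R,F))$, because $D(F,G)\subseteq D(H,G)$.

**Case 2: $\mu(r)<Mr$ for all integers $r\ge32m$.** Obtain $F$ and $R$ from Lemma 4 with $\eta_3$ and
$$R_0=\tilde R\cup\mathbf X\cup\{v^*\}\subseteq N(32m).$$
Since $v^*$ is corrected, $d=d(H,F)\ge m$.

On each pair of $D(G,\tilde F)$ certified by $\tilde R$, the DAG $F$ agrees with $G$, because $pa(\tilde R,F)=pa(\tilde R,G)$. On these pairs $H$ disagrees with $G$, because $\tilde F$ is between them. Hence $d\ge(1-\eta_4)\tilde d$, and in particular $\tilde d\le2d$. For large $d$,
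$$|R|\le\eta_3d+K'_{\eta_3}\big(2\eta_4d+K'_{\eta_4}k+k+1\big)\le\eta_2d.$$
By (5), $R\subseteq N(256m)$ and the reversed edges at $R$ lie in $N(512m)$. Also $\mu(512m)\le512Md$. So $H$ and $F$ give $(512M,\eta_2,d)$-patterns on $R$, and $R$ certifies at least $(1-\varepsilon)d$ pairs.

In both cases (i)–(iii) hold, with $d_0$ depending only on $\varepsilon$ and $k$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Apply Theorem 2 with a small constant $\alpha$ in place of $\varepsilon$. By enlarging $K$, we may assume $(1-\alpha)t\ge d_0$.

For a best-fitting $H$, take $G'=\tilde F$ and $H'=F$. Both belong to $[G^*,\mathcal B]$ by betweenness. If either distance in the theorem is at least $t$, then $d=d(H,F)\ge(1-\alpha)t$.

Since $\ell(H)\le\ell(F)$, equation (1) gives $\sum_{e\in D(H,F)}\xi_e\le0$. So some $E\in\mathcal F_d$ has $\sum_{e\in E}\xi_e\le\alpha bd$. By Markov's inequality, Definition 1 and a union bound, this happens with probability at most
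$$\sum_{d\ge(1-\alpha)t}\exp\{\alpha d+\alpha bd/2-(1-\alpha)Id\}.$$
For $\alpha$ small in terms of $\varepsilon,I,b$, the sum is at most $Ke^{-(1-\varepsilon)It}$. ∎

For the corollary, take $\mathbf X=\{u\}$. Then $de(u,G')=de(u,H)$, so $e_H(u)\le d(G,G')$. Thus $e_H(u)$ has a uniform exponential tail, and summing expectations over $u$ gives (i).

For (ii), take $t=(1+\varepsilon)I^{-1}\log n$, so that $d(G,G')<t$ forces $G'=G$. Apply Theorem 3 with an $\varepsilon'$ satisfying $(1-\varepsilon')(1+\varepsilon)>1$, and take a union bound over the $n$ vertices. ∎

### A.6 Proof of Theorem 4

There are at most $n$ maximal cliques, and $|\mathrm{Near}_t(\sigma)|\le(n+1)(4t+1)^{4\sqrt t}$. Proposition 1 gives the running time.

Call a subset $S$ of a clique $Q$ *good* if at most $t$ edges of $G$ point from $Q\setminus S$ to $S$. Apply Theorem 3 with $\varepsilon=1/2$ to every vertex of the original problem, and to every vertex of every subproblem on a clique $Q_i$. These are at most $n^3+n$ fixed applications, and each restricted table is $(I,b)$-reliable. Assume that all their conclusions hold.

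In any of these problems, let $S$ be the local parent set of $u$ in a best-fitting DAG, and let $Q\supseteq S\cup\{u\}$ be a clique of its component. In the DAG $G'$ of Theorem 3, all of $S$ precedes all of $Q\setminus S$. Since $d(G,G')<t$, the set $S$ is good.

We claim that if all prefixes of an order $\sigma$ of $Q$ are good, then $\mathrm{Near}_t(\sigma)$ contains every good subset of $Q$. Let $S$ be good with $|S|=s$, and let $\pi_s$ be the prefix of length $s$ of the true order.

If $|S\setminus\pi_s|=j$, then at least $j^2$ edges enter $S$, so $|S\,\triangle\,\pi_s|\le2\sqrt t$. An element of $S$ at true position $g>s$ has at least $g-s$ parents in $Q\setminus S$. An element outside $S$ at position $g\le s$ has at least $s-g+1$ children in $S$. So the elements of $S\,\triangle\,\pi_s$ have true positions in $(s-t,s+t]$.

These facts apply to the prefixes of $\sigma$ as well. They show that the position of each vertex in $\sigma$ is within $t$ of its true position. Hence $S$ differs from the prefix of $\sigma$ of length $s$ in at most $4\sqrt t$ vertices, all at positions in $(s-2t,s+2t]$. This proves the claim.

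A good subset of $Q_i$ restricts to a good subset of $Q_{i-1}$. By induction on $i$, the list in step 2 contains all prefixes of every best-fitting order of $Q_i$, so the computed order is best-fitting. Finally, $\mathcal L$ contains all good subsets of all maximal cliques, and hence all local parent sets of every best-fitting DAG. Step 3 returns such a DAG. ∎

### A.7 Proof of Theorem 5

(i) There is nothing to prove if $\Delta(G)=\infty$. Otherwise apply Theorem 3 with $t=\Delta(G)$. Then $\theta(H)=\theta(G')$, and $d(G,G')<\Delta(G)$ gives $\theta(G')=\theta(G)$.

(ii) Choose $G,G'$ with different effects at distance $\Delta=\Delta^*$. The sum of the two error probabilities is at least $\sum_W\min\{\mathbb P_G(W),\mathbb P_{G'}(W)\}$. The minimum equals $\mathbb P_G(W)$ whenever at least half of the answers on $D(G,G')$ contradict $G$. So the sum is at least
$$\binom{\Delta}{\lceil\Delta/2\rceil}p^{\lceil\Delta/2\rceil}(1-p)^{\lfloor\Delta/2\rfloor}\ \ge\ \frac{2^\Delta}{\Delta+1}\,\sqrt p\,\{p(1-p)\}^{\Delta/2}=\frac{\sqrt p}{\Delta+1}\,e^{-I\Delta}.$$
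One of the two probabilities is at least half of this. ∎

### A.8 Proof of Theorem 6

Let $H$ be best-fitting, and put $t=\lceil2I^{-1}\log(K_0/\delta)\rceil$ for a large constant $K_0$. By Theorem 3, with probability at least $1-\delta$ there is an $H'$ with $d(H,H')<t$ and $pa(\mathbf X,H')=pa(\mathbf X,G)$.

Use Lemmas 5 and 6 with the known DAG $H$ in the role of $G$, with $C=1$, and with $\varepsilon I/2$ in place of $\varepsilon$. By Lemma 5, every edge at $\mathbf X$ on which $H$ and $H'$ differ lies in $N(t)$. For $K_0$ large, $k\le\eta t$. So $(\mathbf X,pa(\mathbf X,H'))$ is a $(1,\eta,t)$-pattern. Lemma 6 generates a list containing it, of length at most $e^{\varepsilon It/2}\le K\delta^{-\varepsilon}$. ∎
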